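# Exponential Limits of Sampling-Based Coverage Testing in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned posteriors must be validated before they can support scientific conclusions. Tests of Accuracy with Random Points (TARP) do this from samples alone, and correct coverage for *every* choice of reference points implies accuracy. In practice, only a few coverage plots are made. In this paper, we determine the best sensitivity that $k$ plots can have for a Gaussian estimator in dimension $D$, under a mild condition on its covariance. For any $k$ reference distributions, which may depend on the data and on the estimator, we construct a Gaussian posterior that is almost disjoint from the estimator, yet whose $k$ curves all lie within $Ce^{-cD/k}$ of the diagonal. We also construct reference distributions that attain this order of exponent. Any fixed number of plots therefore needs exponentially many samples to find an error that two simulations can reveal. For credible regions of arbitrary shape, we show that the optimal sensitivity is instead of order $k/D$.

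## 1. Introduction

In simulation-based inference, an estimator $\hat p(\theta|x)$ is usually checked against simulated pairs $(\theta,x)$. Simulation-based calibration (Talts et al., 2018) ranks the true parameter among samples from the estimator. Coverage tests with highest posterior density (HPD) regions (Hermans et al., 2021) count how often it falls inside a credible region. Inaccurate estimators can pass both.

Lemos et al. (2023, henceforth L23) proposed TARP, whose regions are balls around a reference point $\theta_r$. Their Theorem 3 says that correct expected coverage for all position functions $\theta_r(x)$ implies accuracy. Their Algorithm 2 draws $\theta_r$ from one distribution $\tilde p(\theta_r|x)$ and pools the results into one plot. They report that it works in hundreds of dimensions and, apart from the case $\hat p(\theta|x)=p(\theta)$, depends little on $\tilde p$ or on the metric.

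Other work indicates that the theorem is stronger than the algorithm. Modrák et al. (2023) remark that finitely many test quantities cannot exclude every error. Chen et al. (2025) find that TARP can have little power with a poor reference distribution, and learn the reference points instead. Remy et al. (2026), the closest work to ours, show that errors can cancel across observations and across pooled reference points. They recover sufficiency by testing separately each member of an infinite family of reference rules. To our knowledge, no earlier result says how sensitive the *best* finite collection of plots is, or how this depends on the dimension.

Our contribution is to answer this question, up to constants in the exponent, for a class of grossly biased Gaussian posteriors:

| Test | Best guaranteed distance from the diagonal |
|---|---|
| All position functions, as in Theorem 3 of L23 | $1-e^{-\Omega(D)}$ |
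| $k$ plots with regions of any shape | $\Theta(k/D)$ |
| $k$ TARP plots | $e^{-\Theta(D/k)}$ |

In particular, $\Theta(D/\log D)$ TARP plots are necessary and sufficient for inverse-polynomial sensitivity. We prove the impossibility result (Theorem 2) in §2, construct optimal tests in §3, work through two examples in §4, and discuss the scope of the results in §5.

## 2. Formalism

We first show that a badly biased posterior can match about $D/2$ prescribed coverage values exactly. We then show that $n$ values determine a whole TARP curve to accuracy $Ce^{-cn}$. These two facts give Theorem 2.

### 2.1 Notation

Let $\gamma=\mathcal N(0,I_D)$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Fix a data distribution $p(x)$ and an estimator $\hat p(\cdot|x)=\mathcal N(m(x),S(x))$ with $S(x)\succ0$. We assume that for some $\kappa\ge1$ and all $x$,

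$$\|S(x)\|\le\kappa\,\|S(x)\|_F/\sqrt D. \tag{1}$$

This holds whenever the condition number is at most $\kappa$. It also allows a constant fraction of arbitrarily small eigenvalues. Positive constants $c,C$ depend only on $\kappa$ (or on the constant $M$ below) and may change from line to line.

The whitened residual is $Z=S(x)^{-1/2}(\theta-m(x))$. A law $\nu$ on $\mathbb R^D$ defines a true model in which $Z\sim\nu$ independently of $x$. The estimator is accurate exactly when $\nu=\gamma$. Otherwise it makes the same whitened error at every observation. We use the classes

$$\mathcal G=\{\mathcal N(\mu,\Sigma):\tfrac12I\preceq\Sigma\preceq I,\ |\mu|^2\le D\},\qquad \mathcal B=\{\mathcal N(\mu,\Sigma)\in\mathcal G:|\mu|^2\ge D/4\}.$$

For $\nu\in\mathcal B$, the root-mean-square bias per coordinate is at least half a reported standard deviation. The half-space $\{\mu\cdot z\ge|\mu|^2/2\}$ has $\gamma$-mass at most $e^{-D/32}$ and $\nu$-mass at least $1-e^{-D/32}$. Half-spaces are limits of balls, which gives the first row of the table.

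**Definition 1.** A **coverage plot** is specified by a measurable test quantity $Q(z)$, which may depend on $x$ and on independent randomness drawn afresh for each simulation. We require its distribution function $F_Q$ under $z\sim\gamma$ to be continuous. With $U=F_Q(Q(Z))$, the **expected coverage** at credibility level $t$ and the **deviation** of the plot are

$$\mathrm{ECP}_\nu(t)=\mathbb P(U\le t),\qquad\delta(\nu)=\sup_{0\le t\le1}|\mathrm{ECP}_\nu(t)-t|.$$

A **TARP plot** has $Q=|\theta-\theta_r|^2=(z-z_r)^\top S(x)(z-z_r)$, where $\theta_r\sim\tilde p(\cdot|x)$ and $z_r$ is the whitened reference point. We place no restriction on $\tilde p$. The HPD plot has $Q=|z|^2$.

**Definition 2.** The **sensitivity** of $k$ plots with deviations $\delta_1,\dots,\delta_k$ is $\inf_{\nu\in\mathcal B}\max_j\delta_j(\nu)$. Its supremum over TARP plots is $\Delta_k^{\rm TARP}$, and its supremum over all plots is $\Delta_k^{\rm all}$.

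### 2.2 Coverage at finitely many levels

Each coverage value is linear in $\nu$:

$$\mathrm{ECP}_\nu(t)=\int\mathbb P\big(F_Q(Q(z))\le t\big)\,d\nu(z),\qquad\mathrm{ECP}_\gamma(t)=t. \tag{2}$$

The next lemma preserves finitely many such values. It is a deterministic form of stochastic localization (Eldan, 2013). Steering that process so as to preserve constraints appears in Klartag (2017) and Eldan et al. (2022), and a similar walk appears in Lovett & Meka (2015).

**Lemma 1.** *Let $f_1,\dots,f_n$ be bounded and measurable, with $n+1\le D/2$. There is $\nu=\mathcal N(\mu,\Sigma)\in\mathcal B$ with $|\mu|^2\le D/2$ and $\int f_j\,d\nu=\int f_j\,d\gamma$ for all $j$.*

**Proof.** The functions $u_j(\mu,\Sigma)=\int f_j\,d\mathcal N(\mu,\Sigma)$ are smooth. They satisfy the heat equation $\frac{d}{ds}u_j(\mu,\Sigma+svv^\top)|_{s=0}=\frac12(v\cdot\nabla_\mu)^2u_j$. So for a unit vector $v$, the second-order terms cancel in the expansion

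$$u_j(\mu+\varepsilon v,\Sigma-\varepsilon^2vv^\top)=u_j(\mu,\Sigma)+\varepsilon\,v\cdot\nabla_\mu u_j+O(\varepsilon^3).$$

The remainder is uniform over steps within the compact parameter set of $\mathcal G$.

Start at $(0,I)$. While $\Sigma$ has at least $n+2$ eigenvalues that are at least $\frac12+\varepsilon^2$, take such a step. Choose $v$ in the span of the corresponding eigenvectors, orthogonal to $\mu$ and to all $n$ gradients. Each step preserves $\frac12I\preceq\Sigma\preceq I$ and $|\mu|^2+\operatorname{tr}\Sigma=D$, so $|\mu|^2\le D/2$ throughout.

Each step lowers the trace by $\varepsilon^2$. The walk therefore stops within $D/(2\varepsilon^2)$ steps, having changed each $u_j$ by $O(\varepsilon)$. At that point

$$\operatorname{tr}\Sigma\le(n+1)+(D-n-1)(\tfrac12+\varepsilon^2)\le\tfrac34D+D\varepsilon^2,$$

so $|\mu|^2\ge D/4-D\varepsilon^2$. Take a subsequential limit as $\varepsilon\to0$. ∎

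### 2.3 Coverage at all levels

By monotonicity, matching $n$ equally spaced levels controls a curve to accuracy $1/(n+1)$. For balls the accuracy can be made exponential, because of the following property.

**Definition 3.** Let $X$ be $Q(Z)$ standardized to have mean $0$ and variance $1$ under $\gamma$. Put $K(\lambda)=\log\mathbb E_\gamma e^{\lambda X}$ and $R=\sqrt D/M$. We call $Q$ **$M$-regular** if:

- **(R1)** $K$ is finite on $(-R,R)$ and extends holomorphically to $|\lambda|<R$, with $|K''(\lambda)-1|\le|\lambda|/R$.
- **(R2)** If the law of $Z$ is in $\mathcal G$, or is a tilt $e^{\lambda X-K(\lambda)}\gamma$ with $\lambda\in(-R,R)$, then
$$\int_{|u|\ge\rho}|\mathbb Ee^{iuX}|\,du\le Me^{-\rho^2/M}\qquad(0\le\rho\le R).$$

**Lemma 2.** *There are $M$ and $D_0$, depending only on $\kappa$, such that for $D\ge D_0$ the TARP and HPD test quantities are $M$-regular, wherever $\theta_r$ lies. If $S(x)$ is diagonal, so is the $L_1$ distance to $\theta_r$.*

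The proof is a computation, given in Appendix A.

Let $F$ and $f$ be the distribution function and density of $X$ under $\gamma$, and let $F^{-1}(t)=\max\{\xi:F(\xi)\le t\}$. We show that the quantiles of $X$ are almost analytic on a large disc. The three steps follow the saddlepoint approximations of Daniels (1954), Lugannani & Rice (1980) and Barndorff-Nielsen (1986), carried out here in the complex plane with exponentially small errors.

**Lemma 3.** *There are $\eta,\rho_0,c>0$ and $c_1\in(0,\frac18]$, depending only on $M$, with the following property. If $Q$ is $M$-regular and $\rho_0\le\rho\le\eta R$, then there is a holomorphic function $T$ on $|w|<\rho$, real on the real axis and bounded by $2\rho$, such that*

$$|F^{-1}(\Phi(w))-T(w)|\le e^{-c\rho^2}\qquad\text{for }w\in[-c_1\rho,c_1\rho].$$

**Proof.** We take $\eta$ small and then $\rho_0$ large. Constants in $O(\cdot)$ are absolute, and $\mathcal E$ denotes any term bounded by $Ce^{-c\rho^2}$.

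We twice use the following consequence of Rouché's theorem and Cauchy's estimate. Suppose a holomorphic map on $|\zeta|<(j+2)\rho$ is real on the real axis and equals $\zeta+O(\eta\rho)$. Then it has a right inverse with the same properties on $|\zeta|<(j+1)\rho$, whose derivative is $1+O(\eta)$ on $|\zeta|<j\rho$.

*Step 1: the density.* On $|\lambda|<10\rho$ we have $K''=1+O(\eta)$, and $K(0)=K'(0)=0$. Hence

$$y(\lambda)=\lambda\Big(2\int_0^1sK''(s\lambda)\,ds\Big)^{1/2}=\lambda+O(\eta\rho)$$

is holomorphic, and $y^2/2=\lambda K'(\lambda)-K(\lambda)$. Let $\lambda(y)$ be its inverse and put $\xi(y)=K'(\lambda(y))$. On $|y|<8\rho$ we have $\xi=y+O(\eta\rho)$ and $\xi'=1+O(\eta)$.

For $|y|<7\rho$ and $\lambda=\lambda(y)$, define

$$J(y)=\frac{\xi'(y)}{\sqrt{2\pi}}\int_{-\rho}^{\rho}e^{K(\lambda+iu)-K(\lambda)-iuK'(\lambda)}\,du.$$

The exponent is $-\frac12u^2(1+O(\eta))$, so $J$ is holomorphic and $J=1+O(\eta)$. For real $y$, the density of $X$ at $\xi(y)$ under the tilt by $\lambda(y)$ is $e^{y^2/2}f(\xi(y))$. Fourier inversion and (R2) therefore give

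$$f(\xi(y))\,\xi'(y)=\varphi(y)\,(J(y)+\mathcal E),\qquad y\in[-\rho,\rho]. \tag{3}$$

*Step 2: the distribution function.* The Taylor coefficients of $J$ satisfy $|J_j|=O(\eta)(6\rho)^{-j}$ for $j\ge1$. Its Taylor polynomial $P$ of degree $r=\lfloor\rho^2\rfloor$ thus equals $J+\mathcal E$ on $[-\rho,\rho]$.

We can write $P=a+h'-yh$, with $a$ constant and $h$ a polynomial of degree less than $r$. Indeed, set $h_{j-1}=(j+1)h_{j+1}-J_j$ for $j=r,\dots,1$, and $a=J_0-h_1$. With $\|h\|_*=\sum_j|h_j|(3\rho)^j$, the recursion gives

$$3\rho\,\|h\|_*\le\frac r{3\rho}\|h\|_*+O(\eta),\qquad\text{so}\qquad\|h\|_*=O(\eta/\rho).$$

By Chernoff's bound, $F(\xi(-\rho))$ and $1-F(\xi(\rho))$ are at most $e^{-\rho^2/2}$. Since $\varphi P=(a\Phi+h\varphi)'$, integrating (3) gives $F(\xi(y))=a\Phi(y)+h(y)\varphi(y)+\mathcal E$. Setting $y=\rho$ shows that $a=1+\mathcal E$. Thus

$$F(\xi(y))=\Phi(y)+h(y)\varphi(y)+\mathcal E,\qquad y\in[-\rho,\rho]. \tag{4}$$

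*Step 3: the quantile.* For complex $|y|<3\rho$, consider the equation

$$\int_0^ve^{-ys-s^2/2}\,ds=h(y).$$

On $|v|\le1/(12\rho)$, its left side differs from $v$ by at most $|v|/2$. Also $|h(y)|<1/(24\rho)$. By Rouché's theorem there is a unique root $v(y)$ in this disc, and it is holomorphic in $y$ and real for real $y$.

The equation says that $\Phi(y+v(y))=\Phi(y)+h(y)\varphi(y)$. Let $Y(w)$ be the inverse of $y\mapsto y+v(y)$ on $|w|<2\rho$, and set $T=\xi\circ Y$. On $|w|<\rho$ we have $T=w+O(\eta\rho)$ and $T'=1+O(\eta)$. By (4), for some $c_0>0$,

$$|F(T(w))-\Phi(w)|\le e^{-c_0\rho^2},\qquad w\in[-\rho/2,\rho/2].$$

Let $c_1=\min(1/8,\sqrt{c_0/2})$ and $s=e^{-c_0\rho^2/2}$. For real $|w|\le c_1\rho$,

$$|\Phi(w\pm s)-\Phi(w)|\ge s\,\varphi(c_1\rho+1)>e^{-c_0\rho^2}.$$

Hence $F^{-1}(\Phi(w))$ lies between $T(w-s)$ and $T(w+s)$, and so within $2s$ of $T(w)$. ∎

We can now interpolate a coverage curve from levels that do not depend on the reference point. This is what lets the bound survive pooling.

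**Theorem 1.** *There are $n_0,c,C$, depending only on $M$, such that for $n_0\le n\le cD$ there are levels $t_1,\dots,t_n$ with the following property. Let $(Q,\nu)$ be any random pair with $Q$ $M$-regular and $\nu\in\mathcal G$. Draw $Z\sim\nu$ given the pair, and put $E(t)=\mathbb P(F_Q(Q(Z))\le t)$. Then*

$$\sup_t|E(t)-t|\le n\max_j|E(t_j)-t_j|+Ce^{-cn}.$$

**Proof.** Put $\rho=\sqrt{n/2}$ and $W=[-c_1\rho,c_1\rho]$. First fix $(Q,\nu)$. Let $G$ and $\chi$ be the distribution function and characteristic function of $X$ under $\nu$. The coverage at level $\Phi(w)$ is $H(w)=G(F^{-1}(\Phi(w)))$.

By (R2), $G$ is $M$-Lipschitz, and on $[-2\rho,2\rho]$ it is within $Ce^{-cn}$ of the entire function

$$G_0(\xi)=G(0)+\frac1{2\pi}\int_0^\xi\!\int_{-\rho}^\rho\chi(u)e^{-ius}\,du\,ds.$$

By Lemma 3, $|H-G_0\circ T|\le Ce^{-cn}$ on $W$.

For complex $|\xi|\le2\rho$ we have $|G_0(\xi)|\le1+\rho^2e^{2\rho^2}\le e^{3n/2}$. So $G_0\circ T$ is holomorphic and bounded by $e^{3n/2}$ on $|w|<\rho$. Since $c_1\le1/8$, its Taylor polynomial of degree $n-1$ has error at most $2e^{3n/2}8^{-n}\le2e^{-n/2}$ on $W$. The same argument with $\nu=\gamma$ applies to $\Phi$. Therefore $H-\Phi$ is within $Ce^{-cn}$ on $W$ of a polynomial of degree less than $n$.

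Let $\mathcal I$ be polynomial interpolation at the $n$ Chebyshev nodes $w_j$ of $W$, and set $t_j=\Phi(w_j)$. The sup-norm of this operator is at most $1+\frac2\pi\log n\le n$ (Rivlin, 1974). Hence

$$\sup_W\big|(H-\Phi)-\mathcal I(H-\Phi)\big|\le Ce^{-cn}.$$

As $\mathcal I$ is linear and does not depend on $(Q,\nu)$, the same bound holds after averaging over the pair. This proves the claim for $t\in\Phi(W)$. The two remaining intervals of levels have length $\Phi(-c_1\rho)\le e^{-cn}$, and monotonicity of $E$ extends the bound to them. ∎

Our main result follows.

**Theorem 2.** *For any $k$ TARP plots there is a Gaussian $\nu\in\mathcal B$ with*

$$\max_{j\le k}\delta_j(\nu)\le Ce^{-cD/k}.$$

*In particular, $\Delta_k^{\rm TARP}\le Ce^{-cD/k}$. The $k$ plots may also include the HPD plot and, when $S(x)$ is diagonal, plots using the $L_1$ metric.*

**Proof.** By enlarging $C$, we may assume that $D/k$ exceeds any given constant. With $c$ from Theorem 1, let $n=\lfloor\min(cD,(D/2-1)/k)\rfloor$, which is of order $D/k$. Apply Lemma 1 to the $kn$ integrands in (2), one for each plot and each level $t_j$. The resulting $\nu\in\mathcal B$ has exactly correct coverage at all these levels. Lemma 2 and Theorem 1 then bound each deviation by $Ce^{-cn}$. ∎

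## 3. Optimal tests

We now show that the exponent $D/k$ is attained, and that regions of other shapes do exponentially better.

### 3.1 Coverage testing with distant random points

Partition the coordinates into $k\le D$ nonempty blocks of size at most $2D/k$. For plot $j$, draw $u$ uniformly from the unit sphere of block $j$ and set

$$\theta_r=m(x)-L\,\|S(x)\|\,S(x)^{-1/2}u. \tag{5}$$

**Theorem 3.** *For large $L$, these $k$ plots have sensitivity at least $e^{-CD/k}$, with $C$ absolute. Hence, for $1\le k\le D$,*

$$e^{-CD/k}\le\Delta_k^{\rm TARP}\le Ce^{-cD/k}.$$

The proof reads a nearly diagonal plot as a nearly exact quadrature rule. It then uses the classical argument that a rule with $\ell$ nodes fails on the square of its node polynomial.

**Proof.** *Reduction to projections.* Under (5), $Q$ is an increasing affine function of $u\cdot z+z^\top Sz/(2L\|S\|)$. For every law in $\mathcal G$ we have $\mathbb E|Z|^2\le2D$, so the second term exceeds $L^{-1/2}$ with probability at most $DL^{-1/2}$. Thus $U-\Phi(u\cdot Z)\to0$ in probability as $L\to\infty$, uniformly over $\mathcal G$. The deviation therefore converges, uniformly over $\mathcal G$, to the Kolmogorov distance $\delta$ between the law of $u\cdot Z$ and $\mathcal N(0,1)$.

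Fix $\nu\in\mathcal B$. In some block, of size $\ell$, the mean has squared norm at least $\ell/4$. It suffices to prove $\delta\ge e^{-C\ell}$ for this block. Rotate the block so that its coordinates $V_i$ are independent $\mathcal N(\mu_i,1-a_i)$ variables, with $a_i\in[0,\frac12]$.

*Laplace transforms.* Let $g\sim\mathcal N(0,I_\ell)$ and $0<\lambda\le1$. Then

$$\mathcal L_\nu(\lambda):=\mathbb Ee^{-\lambda|V|^2/2}=\mathbb E\cos(\sqrt\lambda\,g\cdot V)=\mathbb E\psi(u\cdot Z),\qquad\psi(y)=\mathbb E\cos(\sqrt\lambda\,|g|\,y).$$

The function $\psi$ is bounded by $1$ and is $\sqrt\ell$-Lipschitz. Clip its argument at $\pm A$, integrate by parts, and use Chebyshev's inequality for the tails. Taking $A=\delta^{-1/3}$ (or $A\to\infty$ if $\delta=0$) gives

$$|\mathcal L_\nu-\mathcal L_\gamma|\le2A\sqrt\ell\,\delta+4A^{-2}+4\delta\le10\sqrt\ell\,\delta^{2/3}.$$

Since $\mathcal L_\gamma=(1+\lambda)^{-\ell/2}\ge2^{-\ell/2}$, we get $|\mathcal L_\nu/\mathcal L_\gamma-1|\le\varepsilon:=10\sqrt\ell\,2^{\ell/2}\delta^{2/3}$. It remains to show that $\varepsilon\ge e^{-C\ell}$, and we may assume $\varepsilon\le\frac12$.

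*Quadrature.* Define the linear functional

$$\Lambda(q)=\sum_{i=1}^\ell\Big[\mu_i^2\,q(a_i)-\int_0^{a_i}q(a)\,da\Big].$$

For $s=1+1/\lambda\ge2$ and $q_s(a)=1/(s-a)$, Gaussian integration gives

$$-2\log\frac{\mathcal L_\nu}{\mathcal L_\gamma}=\sum_i\Big[\frac{\mu_i^2}{s-a_i}+\log\frac{s-a_i}{s}\Big]=\Lambda(q_s).$$

Hence $|\Lambda(q_s)|\le4\varepsilon$ for all $s\ge2$. If every $a_i<1/8$, then $\Lambda(q_2)\ge\ell/8-\ell/15>1/20$, and we are done.

Otherwise, let $P(a)=\prod_i(a-a_i)$ and $s_j=2+j/(2\ell)$ for $0\le j\le2\ell$. Expand in partial fractions:

$$q(a):=\frac{P(a)^2}{\prod_j(s_j-a)}=\sum_j\beta_jq_{s_j}(a),\qquad\sum_j|\beta_j|\le\sum_j\frac{9^\ell(2\ell)^{2\ell}}{j!\,(2\ell-j)!}\le(6e)^{2\ell}.$$

So $|\Lambda(q)|\le4\varepsilon(6e)^{2\ell}$. On the other hand, $q$ vanishes at every $a_i$ and is nonnegative on $[0,\frac12]$. Since some $a_i\ge1/8$,

$$|\Lambda(q)|\ge3^{-2\ell-1}\int_0^{1/8}P^2\ge\frac{24^{-2\ell-1}}{(2\ell+1)\,16^\ell}.$$

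The last step is the extremal property of Legendre polynomials: a monic polynomial of degree $\ell$ has $\int_0^bP^2\ge b^{2\ell+1}/\big((2\ell+1)\binom{2\ell}{\ell}^2\big)$. Comparing the two bounds gives $\varepsilon\ge e^{-C\ell}$. ∎

### 3.2 Coverage testing with arbitrary regions

The sufficiency theorem of L23 does not depend on the shape of the regions, but sensitivity does. A general test quantity can examine a different coordinate in each range of credibility levels.

**Theorem 4.** *For $D\ge400$ and $1\le k\le D$,*

$$\frac{k}{70D}\le\Delta_k^{\rm all}\le\frac{3k}{D}.$$

**Proof.** For the upper bound, let $n=\lfloor(D/2-1)/k\rfloor$. Use Lemma 1 to match the levels $j/(n+1)$, $1\le j\le n$, in every plot. By monotonicity, all deviations are at most $1/(n+1)\le3k/D$.

For the lower bound, split $\{2,\dots,D\}$ into at most $k$ blocks of size at most $2D/k$. For a block $\{i_1,\dots,i_\ell\}$, cut $[-1,1)$ into $\ell$ intervals $[y_{j-1},y_j)$ of equal Gaussian mass, and define

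$$Q(z)=\begin{cases}y_{j-1}+(y_j-y_{j-1})\,\Phi(z_{i_j})&\text{if }z_1\in[y_{j-1},y_j),\\ z_1&\text{if }z_1\notin[-1,1).\end{cases}$$

Fix $\nu=\mathcal N(\mu,\Sigma)\in\mathcal B$, and let $\delta$ be the largest deviation of these plots. The probabilities under $\nu$ and $\gamma$ that $Q$ lies in a given interval differ by at most $2\delta$. If $|\mu_1|>3$, the event $|z_1|\le1$ gives $\delta\ge0.3$. So assume $|\mu_1|\le3$.

Given $z_1=y$, each other coordinate $z_i$ is Gaussian with variance at most $1$ and mean $\mu_i+r_i(y-\mu_1)$, where $r_i=\Sigma_{1i}/\Sigma_{11}$. Since $\|\Sigma-\frac34I\|\le\frac14$, the vector $r=(r_i)_{i\ge2}$ has norm at most $\frac12$. The vector with entries $(|\mu_i|-4|r_i|)_+$, $i\ge2$, therefore has norm at least $\sqrt D/2-5\ge\sqrt D/4$. So for some $i$, the conditional mean has constant sign and modulus at least $\frac14$ for all $|y|\le1$.

Consider the slab of $z_1$ values assigned to this $i$. Its $\nu$-mass is at least $0.68/\ell-2\delta$. Its two halves $z_i\le0$ and $z_i>0$ correspond to intervals of $Q$, and they have equal $\gamma$-mass. As $2\Phi(1/4)-1>0.19$, comparing their $\nu$-masses gives

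$$4\delta\ge0.19\,(0.68/\ell-2\delta).$$

Hence $\delta\ge1/(35\ell)\ge k/(70D)$. ∎

## 4. Examples

### 4.1 Gaussian toy model

The diagonal covariances in the toy model of L23 have condition number bounded independently of $D$, so they satisfy (1). Theorem 2 thus covers estimators with these covariances under both metrics tested there. We now translate it into a cost for their Algorithm 2. With $N$ simulations and $n_s$ posterior samples per simulation, a plot is computed from $N$ ranks in $\{0,\dots,n_s\}$.

**Corollary 1.** *For any $k$ plots as in Theorem 2, there is $\nu\in\mathcal B$ under which the ranks of each plot are within total variation distance $CN(n_s+1)e^{-cD/k}$ of $N$ independent uniform ranks. If $kn_s+1\le D/2$, then for arbitrary test quantities there is $\nu\in\mathcal B$ under which the ranks of each plot are exactly uniform.*

**Proof.** Given $U$, a rank is $\mathrm{Binomial}(n_s,U)$. Each of its cumulative probabilities is a monotone function of $U$ with values in $[0,1]$, so its expectation changes by at most $\delta(\nu)$. One rank is therefore within total variation distance $(n_s+1)\delta(\nu)$ of uniform. Sum over the $N$ simulations and use Theorem 2.

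For the second claim, apply Lemma 1 to the $kn_s$ functions $z\mapsto\mathbb P(\text{rank}=j\mid Z=z)$, $1\le j\le n_s$. ∎

Suppose an analyst tests each plot, at significance levels summing to $5\%$, and rejects if any test does. Power $1/2$ throughout $\mathcal B$ then requires $kN(n_s+1)\ge c\,e^{cD/k}$.

The error itself is easy to detect. Take the residuals $Z_1,Z_2$ of **two** simulations, and reject when $Z_1\cdot Z_2>D/8$. Throughout $\mathcal G$, this statistic has mean $|\mu|^2$ and variance $2\mu^\top\Sigma\mu+\operatorname{tr}\Sigma^2\le3D$. By Chebyshev's inequality, both error probabilities are at most $192/D$.

### 4.2 Reference points drawn from the prior

So far, changing $\nu$ has also changed the prior. A user normally knows the prior and may draw reference points from it. The result persists when the prior is fixed and only the simulator's noise is unknown.

Let $\theta\sim\mathcal N(0,\tau^2I)$ with $\tau\ge4$, and let $x=\theta-\epsilon$ with independent noise $\epsilon\sim\nu$. Take the estimator $\mathcal N(ax,aI)$ with $a=\tau^2/(1+\tau^2)$, which is accurate when $\nu=\gamma$.

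**Corollary 2.** *For any $k$ TARP plots in this model, there is a Gaussian noise law for which all deviations are at most $Ce^{-cD/k}$, while $|\mathbb E[Z|x]|\ge\sqrt D/5$ with probability at least $1-e^{-D/2}$. The constants are absolute.*

**Proof.** Conditioning on $\epsilon$ shows that expected coverage is again linear in $\nu$. Choose $n$ and $\nu=\mathcal N(\mu,\Sigma)$ as in the proof of Theorem 2, so that all levels $t_j$ are matched and $D/4\le|\mu|^2\le D/2$. (When $D/k$ is bounded, any $\nu\in\mathcal B$ with $|\mu|^2\le D/2$ will do.)

Given $x$, the residual $Z$ is Gaussian. Its covariance is $a^{-1}(\tau^{-2}I+\Sigma^{-1})^{-1}$, which lies between $\frac12I$ and $I$. Its mean is

$$\sqrt a\,\big(\mu+(I-\Sigma)(\tau^2I+\Sigma)^{-1/2}g\big),\qquad g=(\tau^2I+\Sigma)^{-1/2}(x+\mu)\sim\gamma.$$

Outside an event of probability at most $e^{-D/2}$, we have $|g|\le2\sqrt D$, and the second term in parentheses has norm at most $\sqrt D/4$. The mean then has norm between $\sqrt D/5$ and $\sqrt D$, so the conditional law of $Z$ is in $\mathcal G$.

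On the exceptional event, replace this conditional law by $\gamma$. This moves each curve by at most $e^{-D/2}$, and Theorem 1 applies to the modified curves. The original deviations are therefore at most $(n+1)e^{-D/2}+Ce^{-cn}$. ∎

## 5. Conclusions

Correct coverage for all reference points characterizes an accurate estimator. We have shown how much of this guarantee remains with $k$ plots. Against gross Gaussian biases, the best choice of reference distributions has sensitivity $e^{-\Theta(D/k)}$. By Theorem 3, a single plot does expose every error in $\mathcal B$ given unlimited samples. The obstacle is the number of samples needed, and no choice of reference distribution removes it.

The bound concerns plots that are fixed before the error is known and are inspected one at a time. It does not apply to reference points learned from simulations, as in Chen et al. (2025). Nor does it apply to averages of separate discrepancies over randomly drawn rules, as in Remy et al. (2026), or to other uses of the joint law of ranks and reference points. Our results give a quantitative reason to prefer such methods in high dimensions.

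We have not optimized the constants, and we make no numerical claim for a particular $D$. The optimal rate without condition (1) remains open.

## 6. Broader Impact

Coverage plots are used as evidence that scientific error bars can be trusted. A significant departure from the diagonal remains valid evidence of a problem. Our results caution against treating a few diagonal plots as a certificate of accuracy in high dimensions. They are worst-case statements and do not say how often such errors arise in trained models.

## A. Regularity of the distance metrics

Here we prove Lemma 2.

**Euclidean and HPD regions.** Write $X=\frac12(z^\top Bz-\operatorname{tr}B)+b\cdot z$, where $B$ is a positive multiple of $S(x)$ or of $I$. Then $\frac12\|B\|_F^2+|b|^2=1$, and (1) gives $\|B\|\le\kappa\|B\|_F/\sqrt D\le\kappa\sqrt{2/D}$. In an eigenbasis of $B$,

$$K''(\lambda)=\sum_i\Big[\frac{B_i^2}{2(1-\lambda B_i)^2}+\frac{b_i^2}{(1-\lambda B_i)^3}\Big]=1+O(\|B\||\lambda|)\qquad\text{for }\|B\||\lambda|\le\tfrac12.$$

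This gives (R1) for large $M$.

For (R2), we first bound $v=\operatorname{Var}X$ from below. For large $M$, every tilt is Gaussian with covariance $(I-\lambda B)^{-1}$ between $\frac12I$ and $2I$, and it has $v=K''(\lambda)\ge\frac12$. For a law in $\mathcal G$ with mean $\mu$, we have

$$v\ge\tfrac18\|B\|_F^2+\tfrac12|b+B\mu|^2,\qquad|b|\le|b+B\mu|+\kappa\|B\|_F.$$

Therefore $1\le(\frac12+2\kappa^2)\|B\|_F^2+2|b+B\mu|^2\le20\kappa^2v$.

In either case, write $Z=\mu+\Sigma^{1/2}g$ with $g\sim\gamma$. Put $B'=\Sigma^{1/2}B\Sigma^{1/2}$, $b'=\Sigma^{1/2}(b+B\mu)$ and $\beta=2\|B\|$. Then $\|B'\|\le\beta$, $\|B'\|_F\ge\frac12\|B\|_F$ and $v=\frac12\|B'\|_F^2+|b'|^2$. In an eigenbasis of $B'$, the characteristic function $\chi$ of $X$ satisfies

$$|\chi(u)|=\prod_i(1+u^2B_i'^2)^{-1/4}\exp\Big(-\frac{u^2b_i'^2}{2(1+u^2B_i'^2)}\Big).$$

The inequality $\log(1+y)\ge y/(1+y)$ and the concavity of the logarithm give, respectively,

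$$|\chi(u)|\le\exp\Big(-\frac{vu^2}{2(1+\beta^2u^2)}\Big),\qquad|\chi(u)|\le(1+\beta^2u^2)^{-D/(64\kappa^2)}.$$

For $|u|\le1/\beta$, the first bound is at most $e^{-vu^2/4}$. For $|u|\ge1/\beta$ and $D\ge128\kappa^2$, the geometric mean of the two bounds is at most $e^{-v/(8\beta^2)}(\beta u)^{-2}$. Integrating, we get $\int_{|u|\ge\rho}|\chi|\le Ce^{-c\rho^2}$ for $0\le\rho\le1/\beta$. This gives (R2) for large $M$.

**$L_1$ regions.** Here $Q=\sum_iS_{ii}^{1/2}Y_i$ with $Y_i=|z_i-z_{r,i}|$. From (1) and $\|S\|_F^2\le\|S\|\operatorname{tr}S$, we get $\|S\|\le\kappa^2\operatorname{tr}S/D$. Under $\gamma$, each $Y_i$ has density at most $1$, so its variance lies between a positive absolute constant and $1$. Thus

$$X=\sum_ib_i(Y_i-\mathbb E_\gamma Y_i),\qquad1\le|b|\le C,\qquad\max_ib_i\le\beta:=C/\sqrt D.$$

Since $|Y_i-\mathbb E_\gamma Y_i|\le|z_i|+1$, the cumulant generating functions of these centered variables are holomorphic, with uniformly bounded third derivatives, on a disc of absolute radius. Summing gives $|K''(\lambda)-1|\le C\beta|\lambda|$ for $|\lambda|\le c/\beta$, and hence (R1).

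Under a tilt, the coordinates remain independent. Under a law in $\mathcal G$, write $Z=Z_0+g/\sqrt2$ with $g\sim\gamma$ independent of $Z_0$, and condition on $Z_0$. In both cases, for large $M$, the $Y_i$ are independent with densities on $y>0$ proportional to

$$\varphi\Big(\frac{y-a-s}{\sigma}\Big)\big(1+e^{-2ay/\sigma^2}\big),\qquad a\ge0,\quad|s|\le1,\quad\sigma^2\in\{\tfrac12,1\}.$$

These densities have uniformly bounded total variation and are uniformly bounded below on $[a,a+1]$. Their characteristic functions are therefore bounded in modulus by both $C/|u|$ and $1-c\min(u^2,1)$. Hence they are bounded by $(1+c_2u^2)^{-1/2}$ for an absolute $c_2\in(0,1]$.

For $\beta\le\frac12$, $\rho\le1/\beta$ and $|u|\ge\rho$, concavity of the logarithm and Bernoulli's inequality give

$$|\chi(u)|\le\prod_i(1+c_2b_i^2u^2)^{-1/2}\le(1+c_2\beta^2u^2)^{-1/(2\beta^2)}\le\frac{e^{-c_2\rho^2/8}}{1+c_2u^2/4}.$$

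Integrating over $|u|\ge\rho$ gives (R2). ∎
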